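\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\OS}{\Omega_\Sigma}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\wrt}{\,\mathrm{d}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of well-posedness for a lifted variational model\\ of convolutional image atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the existence theorem of Chambolle, Holler and Pock on joint image reconstruction and atom learning in function space. Both the convex and the non-convex rank penalties are covered. By the Cauchy--Schwarz inequality, square-integrable kernels are mapped boundedly into the tensor space of the model, and the sublevel sets of the rank penalty are then seen to be compact in the weak topology of that space. As a result, no predual, no duality theorem for tensor products and no weak* continuity of the lifted operators is needed, and the convolution may be replaced by any bounded bilinear map.
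\end{abstract}

\section{Introduction}

A regularization functional is useful for inverse problems in imaging only if the resulting minimization problems can be solved. In function space, this comes down to finding a topology in which its sublevel sets are compact and in which the remaining terms of the energy are lower semi-continuous. How much work this takes depends largely on the topology that is chosen.

In \cite{CHP}, Chambolle, Holler and Pock introduced a texture prior that learns convolutional atoms from the data to be reconstructed. Coefficient measures and atoms are lifted to a single element of a projective tensor product, which is penalized by its norm and by a function of its singular values. Their main result \cite[Proposition 8, with Lemma 7]{CHP} states that this prior is coercive and lower semi-continuous and that, combined with a cartoon prior and a general data term, it yields a problem that has a solution.\footnote{Statement numbers and descriptions of proofs refer to the arXiv version of \cite{CHP}.} The proof identifies the tensor space as a dual space and examines each part of the model in the weak* topology.

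The purpose of this paper is to obtain the same result without any of this duality theory. We show that the rank penalty alone gives compactness in the \emph{weak} topology of the tensor space, although that space is not reflexive. In the weak topology all bounded linear operators are continuous and the norm is lower semi-continuous, so nothing is left to verify for the other parts of the prior.

As for the existing literature, we know of no proof of the theorem other than that of its authors. A non-convex multi-layer relative of the model is analyzed in \cite{HH}, again through weak* continuity of the convolution. Tensorial liftings of bilinear inverse problems are studied in \cite{BB}, and penalties on the singular values of compact operators in \cite{ABEV}.

The individual tools used below are known. The estimate in Lemma~\ref{lem:J} is the easy half of Grothendieck's identity $L^1\otimes_\pi Z=L^1(Z)$ \cite[Section 2.3]{Ryan}, and the weak compactness it yields is an elementary case of Dunford's criterion \cite[Chapter IV]{DU}. Compression to finitely many singular vectors is used in \cite[Example 7.2]{Carlsson} to show weak lower semi-continuity of the rank. From \cite{CHP} we keep the bound of the nuclear norm by the rank penalty and the use of Fatou's lemma (see Lemma~6 there, which credits \cite{BL}), as well as the outline of the concluding direct method. That a finite rank penalty forces $L^2$ regularity is noted in \cite[Remark 5]{CHP} as a drawback of the model. Our contribution is to use this regularity in place of the weak* analysis.

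\subsection{Outline of the paper}

Section~\ref{sec:idea} explains the idea and names the steps that it removes. Section~\ref{sec:analysis} defines the model and contains the complete proof, which ends with the existence result, Proposition~\ref{prop:main}. No result of \cite{CHP} is used there. Section~\ref{sec:discussion} comments on the scope of the argument, and an appendix states the two textbook facts on singular values that we need.

\section{A Hilbert space approach to the lifted model}\label{sec:idea}

The unknown of the texture prior is a tensor $C$ in $X=\M(\OS)\otimes_\pi L^2(\Sigma)$, and the cost of an image $v$ is
\[
 \inf_C\ \nu\|C\|_\pi+(1-\nu)\|C\|_{\nuc,\phi}\qquad\text{s.t. } \hat KC=v,\quad \hat MC=0,
\]
with bounded linear operators $\hat K$ and $\hat M$. Either summand may serve as the source of compactness.

The proof in \cite{CHP} uses the first. A bound on $\|C\|_\pi$ helps only once $X$ is known to be a dual space, and this comes from the duality of injective and projective tensor products, which rests on the Radon--Nikod\'ym and approximation properties \cite[Lemma 19]{CHP}. The predual is then shown to be separable and identified with a space of vector-valued continuous functions \cite[Lemmas 20 and 21]{CHP}. Next, $\hat K$ and $\hat M$ are shown to be weak* continuous \cite[Lemmas 2 and 3]{CHP}. Finally, the rank penalty is treated in a second dual space, and the two weak* limits are matched \cite[Lemma 6]{CHP}.

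We use the second summand. It bounds the nuclear norm of $C$, and hence the $L^2$ norm of its kernel. For a matrix with $n$ rows $C_1,\dots,C_n$, the projective norm is controlled by the Frobenius norm,
\[
 \sum_{j}\|C_j\|_2\le \sqrt n\,\Big(\sum_j\|C_j\|_2^2\Big)^{1/2},
\]
and the same holds in function space with the volume $|\OS|$ in place of $n$. Weak limits can therefore be taken in a Hilbert space of kernels and carried to $X$ by a bounded operator. This one estimate replaces all the steps listed in the previous paragraph.

\section{The analysis in function space}\label{sec:analysis}

Let $\Omega,\Sigma\subset\R^d$ be bounded domains, $\OS=\Omega+\Sigma$ and $1<q\le2$. We write $\M(\OS)$ for the space of finite Radon measures and regard $c\in L^2(\OS)$ as the measure $c\wrt x$, so that $\|c\|_\M=\|c\|_1\le|\OS|^{1/2}\|c\|_2$. Inner products in $L^2$ are denoted by $(\cdot,\cdot)$ and weak convergence by $\wto$. Subsequences are not relabeled.

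\subsection{The texture prior}

We first recall the definitions of \cite{CHP}. Let $X=\M(\OS)\otimes_\pi L^2(\Sigma)$ be the completed projective tensor product. It is a Banach space with $\|c\otimes p\|_\pi=\|c\|_\M\|p\|_2$, and each bounded bilinear map on $\M(\OS)\times L^2(\Sigma)$ lifts to a bounded linear map on $X$ \cite[Chapter 2]{Ryan}. The convolution $K:\M(\OS)\times L^2(\Sigma)\to L^q(\Omega)$ is defined by
\[
 \int_\Omega K(c,p)\,h\wrt x=\int_{\OS}\int_\Sigma h(x+y)\,p(y)\wrt y\wrt c(x)
\]
for $h\in C(\overline\Omega)$, extended by zero, and it is bounded by H\"older's inequality. We denote its lifting by $\hat K\in\Lin(X,L^q(\Omega))$. Constraints on the atoms are given by $M\in\Lin(L^2(\Sigma),\R^m)$, and $\hat M\in\Lin(X,\M(\OS)\otimes_\pi\R^m)$ is the lifting of $(c,p)\mapsto c\otimes Mp$.

Let $X_\nuc$ be the copy of $L^2(\OS)\otimes_\pi L^2(\Sigma)$ in $X$, that is, the subspace of all tensors
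\begin{equation}\label{eq:series}
 C=\sum_{i=1}^\infty c_i\otimes p_i\qquad\text{with } c_i\in L^2(\OS),\quad p_i\in L^2(\Sigma),\quad \sum_{i=1}^\infty\|c_i\|_2\|p_i\|_2<\infty .
\end{equation}
Such a tensor defines the compact operator $T_Cf=\sum_i(c_i,f)p_i$ from $L^2(\OS)$ to $L^2(\Sigma)$. This operator depends only on $C$, since for $f$ in the dense subspace $C_c(\OS)$ the vector $T_Cf$ is the image of $C$ under the lifting of $(c,p)\mapsto(\int f\wrt c)\,p$.

As in \cite[Lemma 6]{CHP}, the potential $\phi:[0,\infty)\to[0,\infty)$ is assumed to be lower semi-continuous and non-decreasing, with
\begin{equation}\label{eq:phi}
 \lim_{t\to\infty}\phi(t)=\infty\qquad\text{and}\qquad \phi(t)\ge\eta t\quad\text{for }0\le t<\epsilon
\end{equation}
for some $\epsilon,\eta>0$. It need not be convex. With $\sigma_1\ge\sigma_2\ge\dots$ denoting singular values, the rank penalty is
\[
 \|C\|_{\nuc,\phi}=\begin{cases}\sum_{k=1}^\infty\phi(\sigma_k(T_C))&\text{if }C\in X_\nuc,\\ \infty&\text{otherwise.}\end{cases}
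\]
For $\nu\in[0,1)$ and $v\in L^q(\Omega)$, the texture prior is
\begin{equation}\label{eq:prior}
 N_\nu(v)=\inf\big\{E(C): C\in X,\ \hat KC=v,\ \hat MC=0\big\},\qquad
 E(C)=\nu\|C\|_\pi+(1-\nu)\|C\|_{\nuc,\phi},
\end{equation}
where $\inf\emptyset=\infty$.

\subsection{From kernels to tensors}

Let $H=L^2(\OS\times\Sigma)$. For $F\in H$ we denote by $S_Ff=\int_{\OS}F(x,\cdot)f(x)\wrt x$ the integral operator with kernel $F$, and we write $c\cdot p$ for the kernel $(x,y)\mapsto c(x)p(y)$.

\begin{lem}\label{lem:J}
There is a bounded linear operator $J:H\to X$ with the following properties.
\begin{itemize}
\item[(a)] Every $C\in X_\nuc$ equals $JF$ for some $F\in H$ with $S_F=T_C$.
\item[(b)] If $F\in H$ and $\sum_k\sigma_k(S_F)<\infty$, then $JF\in X_\nuc$ and $T_{JF}=S_F$.
\end{itemize}
\end{lem}

\begin{proof}
The finite sums $F=\sum_j 1_{G_j}\cdot p_j$, with disjoint measurable sets $G_j\subset\OS$ and $p_j\in L^2(\Sigma)$, form a dense subspace of $H$. On it, set $JF=\sum_j1_{G_j}\otimes p_j$. Passing to common refinements shows that $J$ is well defined and linear, and the Cauchy--Schwarz inequality gives
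\[
 \|JF\|_\pi\le\sum_j|G_j|\,\|p_j\|_2\le|\OS|^{1/2}\Big(\sum_j|G_j|\,\|p_j\|_2^2\Big)^{1/2}=|\OS|^{1/2}\|F\|_2 .
\]
Hence $J$ extends to a bounded operator on $H$. Approximating $c\in L^2(\OS)$ by simple functions, we get $J(c\cdot p)=c\otimes p$.

For a series as in \eqref{eq:series}, the sum $F=\sum_ic_i\cdot p_i$ converges absolutely in $H$, so $JF=C$ and $S_F=T_C$. This is (a). Applied to the singular value expansion \eqref{eq:svd} of $F$, the same observation gives (b).
\end{proof}

\subsection{Compactness from the rank penalization}

The next lemma is the only compactness statement on tensors that we need.

\begin{lem}\label{lem:compact}
Let $(C_n)_n\subset X$ satisfy $\|C_n\|_{\nuc,\phi}\le b<\infty$ for all $n$. Then there is $C\in X$ such that, along a subsequence,
\[
 C_n\wto C\ \text{ weakly in }X\qquad\text{and}\qquad\|C\|_{\nuc,\phi}\le\liminf_n\|C_n\|_{\nuc,\phi}.
\]
\end{lem}

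\begin{proof}
By Lemma~\ref{lem:J}(a), $C_n=JF_n$, where $F_n\in H$ is the kernel of $T_n:=T_{C_n}$. Choose $t_0\ge\epsilon$ with $\phi>b$ on $(t_0,\infty)$. All singular values of all $T_n$ lie in $[0,t_0]$, and on this interval $\phi(t)\ge\phi(\epsilon t/(2t_0))\ge\gamma t$ with $\gamma=\eta\epsilon/(2t_0)$. Therefore
\begin{equation}\label{eq:bound}
 \|F_n\|_2=\Big(\sum_k\sigma_k(T_n)^2\Big)^{1/2}\le\sum_k\sigma_k(T_n)\le b/\gamma .
\end{equation}
So a subsequence satisfies $F_n\wto F$ in $H$, and hence $C_n\wto C:=JF$ in $X$.

Write $F=\sum_i\sigma_i(S_F)\,e_i\cdot g_i$ as in \eqref{eq:svd}. Fix $k$, and let $P$ and $Q$ be the orthogonal projections onto the spans of $e_1,\dots,e_k$ and of $g_1,\dots,g_k$, respectively. The $k^2$ matrix entries $(T_ne_i,g_j)=(F_n,e_i\cdot g_j)$ converge to $(F,e_i\cdot g_j)$, so $QT_nP\to QS_FP$ in norm. By \eqref{eq:sv},
\begin{equation}\label{eq:liminf}
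 \sigma_k(S_F)=\sigma_k(QS_FP)=\lim_n\sigma_k(QT_nP)\qquad\text{and}\qquad\sigma_k(QT_nP)\le\sigma_k(T_n).
\end{equation}
For every non-decreasing, lower semi-continuous $\psi:[0,\infty)\to[0,\infty)$, it follows from \eqref{eq:liminf} and Fatou's lemma that
\[
 \sum_k\psi(\sigma_k(S_F))\le\sum_k\liminf_n\psi(\sigma_k(T_n))\le\liminf_n\sum_k\psi(\sigma_k(T_n)).
\]
The choice $\psi(t)=t$, together with \eqref{eq:bound} and Lemma~\ref{lem:J}(b), shows that $C\in X_\nuc$ and $T_C=S_F$. The choice $\psi=\phi$ then gives the asserted inequality.
\end{proof}

\subsection{Well-posedness of the cartoon-texture model}

What remains is the direct method, which we apply first to the prior and then to the full model.

\begin{lem}\label{lem:prior}
The infimum in \eqref{eq:prior} is attained whenever it is finite, and $N_\nu$ is weakly sequentially lower semi-continuous on $L^q(\Omega)$. Every sequence on which $N_\nu$ is bounded has a weakly convergent subsequence.
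\end{lem}

\begin{proof}
Let $\ell=\liminf_nN_\nu(v_n)<\infty$. Along a subsequence, choose $C_n$ with $\hat KC_n=v_n$, $\hat MC_n=0$ and $E(C_n)\to\ell$. Since $\nu<1$, Lemma~\ref{lem:compact} applies and gives a further subsequence with $C_n\wto C$. Bounded linear operators are weakly continuous and the norm is weakly lower semi-continuous, so
\[
 \hat MC=0,\qquad v_n\wto\hat KC,\qquad N_\nu(\hat KC)\le E(C)\le\ell .
\]
This proves the last assertion. If $v_n\wto v$, then $v=\hat KC$, which proves lower semi-continuity. If $v_n=v$ for all $n$, then $C$ attains the infimum.
\end{proof}

Now let $Y$ be a normed space, $A\in\Lin(L^q(\Omega),Y)$ and $\lambda,s_1,s_2>0$. Let $D(\cdot,f_0):Y\to(-\infty,\infty]$ be a data discrepancy, which as usual is bounded from below (see Remark~\ref{rem:data}), and let $R:L^q(\Omega)\to(-\infty,\infty]$ be a cartoon prior. The model of \cite{CHP} is
\begin{equation}\label{eq:P}\tag{P}
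 \min_{u,v\in L^q(\Omega)}\ \lambda D(Au,f_0)+s_1R(u-v)+s_2N_\nu(v).
\end{equation}

\begin{prop}\label{prop:main}
Let $R$ and $D(\cdot,f_0)$ be convex and lower semi-continuous. Suppose that $L^q(\Omega)=U\oplus U^\perp$ for a finite dimensional subspace $U$ and a complement $U^\perp$, and that
\begin{itemize}
\item[(i)] $R(u+z)=R(u)$ for all $u\in L^q(\Omega)$ and $z\in U$, and there is $B>0$ with $\|w\|_q\le BR(w)$ for all $w\in U^\perp$;
\item[(ii)] if $(z_n)_n\subset U$, $(h_n)_n$ is bounded in $L^q(\Omega)$ and $(D(A(z_n+h_n),f_0))_n$ is bounded, then $(Az_n)_n$ is bounded.
\end{itemize}
Then \eqref{eq:P} has a solution.
\end{prop}

\begin{proof}
If the energy is identically $\infty$, there is nothing to prove. Otherwise take a minimizing sequence $(u_n,v_n)_n$ of finite energy. By (i) we have $R\ge0$, so all three terms are bounded from below, and hence each is bounded along the sequence. Write $u_n-v_n=z_n+w_n$ with $z_n\in U$ and $w_n\in U^\perp$. By (i), $\|w_n\|_q\le BR(u_n-v_n)$ is bounded. By reflexivity of $L^q(\Omega)$ and Lemma~\ref{lem:prior}, a subsequence satisfies $w_n\wto w$ and $v_n\wto v$. By (ii) with $h_n=v_n+w_n$, the sequence $(Az_n)_n$ is bounded in the finite dimensional space $A(U)$, so we may also assume that $Az_n\to Az$ for some $z\in U$.

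Set $u=v+w+z$. Then $Au_n\wto Au$, $R(u-v)=R(w)$ and $R(u_n-v_n)=R(w_n)$. The convex, lower semi-continuous functions $D(\cdot,f_0)$ and $R$ are weakly lower semi-continuous. Together with Lemma~\ref{lem:prior}, this gives
\[
 \lambda D(Au,f_0)+s_1R(w)+s_2N_\nu(v)\le\liminf_n\big(\lambda D(Au_n,f_0)+s_1R(w_n)+s_2N_\nu(v_n)\big),
\]
so $(u,v)$ solves \eqref{eq:P}.
\end{proof}

This completes the proof of the theorem. The remarks below are not needed for it.

\begin{rem}[Data terms]\label{rem:data}
The lower bound on $D$ is not spelled out in \cite[Proposition 8]{CHP}, but it is used in the proof there and holds for all data terms considered in that paper. It cannot be dropped. Take $\phi(t)=t$, $U=\{0\}$, $R=\|\cdot\|_q$, $A=I$ and $D(u,f_0)=-\int_\Omega uh\wrt x$ with $s_1/\lambda<\|h\|_{q/(q-1)}<\infty$. Then all other assumptions hold, and the energy is unbounded from below already for $v=0$.
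\end{rem}

\begin{rem}[Convex potentials]
It is also stated in \cite{CHP} that $N_\nu$ is convex when $\phi$ is. For completeness we recall the classical argument. We may assume $\phi(0)=0$, since otherwise $N_\nu\equiv\infty$. Let $T_C$ have singular values $\sigma_k$ and singular vectors $e_k,g_k$, and let $(a_i)_i\subset L^2(\OS)$ and $(b_i)_i\subset L^2(\Sigma)$ be finite orthonormal systems of equal length. By the Cauchy--Schwarz and Bessel inequalities, the numbers $\theta_{ik}=|(e_k,a_i)(g_k,b_i)|$ have row and column sums at most one. Monotonicity of $\phi$ and Jensen's inequality give
\[
 \sum_i\phi\big(|(T_Ca_i,b_i)|\big)\le\sum_i\phi\Big(\sum_k\theta_{ik}\sigma_k\Big)\le\sum_{i,k}\theta_{ik}\phi(\sigma_k)\le\|C\|_{\nuc,\phi}.
\]
Taking $a_i=e_i$ and $b_i=g_i$ shows that $\|C\|_{\nuc,\phi}$ is the supremum of the left-hand sides, each of which is convex on the subspace $X_\nuc$. So $E$ is convex, and hence so is $N_\nu$.
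\end{rem}

\begin{rem}[Weak* lower semi-continuity]
Weak convergence implies weak* convergence with respect to any predual, and weak* limits are unique. Hence Lemma~\ref{lem:compact} also contains the weak* sequential lower semi-continuity of $\|\cdot\|_{\nuc,\phi}$ shown in \cite[Lemma 6]{CHP}.
\end{rem}

\begin{rem}[General synthesis operators]
Only boundedness of $\hat K$ and $\hat M$ was used. Lemma~\ref{lem:prior} and Proposition~\ref{prop:main} therefore hold for every bounded bilinear $K:\M(\OS)\times L^2(\Sigma)\to L^q(\Omega)$, and for $M$ with values in any Banach space. An example is $K_G(c,p)=K(c|_G,p)$, which confines the atom positions to a Borel set $G\subset\OS$. Its lifting is in general not weak* continuous: if $x_n\in G$ and $x_n\to x\in\OS\setminus G$, then $K_G(\delta_{x_n},p)\to K(\delta_x,p)$, whereas $K_G(\delta_x,p)=0$.
\end{rem}

\section{Discussion}\label{sec:discussion}

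We have derived the existence theorem of \cite{CHP}, for the same spaces, potentials and priors, from weak compactness in Lebesgue spaces and the singular value expansion. Beyond the definition of the model, the only properties of the projective norm that enter are the triangle inequality and its value on simple tensors.

The argument depends on the presence of the rank penalty, which the theorem assumes by requiring $\nu<1$. It does not address the separate result \cite[Lemma 4]{CHP}, which identifies the prior without rank penalty as the convex relaxation of the convolutional lasso. That result motivates the model but plays no role in the existence theorem. Without the rank penalty, coefficients can concentrate to Dirac measures, and the weak* topology remains the natural one.

\appendix
\section{Appendix: Singular values}

Both of the following facts can be found in \cite[Chapters II and III]{GK}.

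\medskip
\noindent\textbf{Singular value expansion.} For $F\in H$, the operator $S_F$ is compact, and there are orthonormal sequences $(e_k)_k\subset L^2(\OS)$ and $(g_k)_k\subset L^2(\Sigma)$ such that
\begin{equation}\label{eq:svd}
 F=\sum_{k=1}^\infty\sigma_k(S_F)\,e_k\cdot g_k\quad\text{in }H,\qquad\text{and thus}\qquad\|F\|_2^2=\sum_{k=1}^\infty\sigma_k(S_F)^2 .
\end{equation}
If the rank is finite, the sequence of singular values is continued by zeros.

\medskip
\noindent\textbf{Approximation numbers.} For a compact operator $T$ between Hilbert spaces, $\sigma_k(T)=\inf\{\|T-L\|:\rank L<k\}$, with $\|\cdot\|$ the operator norm. It follows at once that
\begin{equation}\label{eq:sv}
 |\sigma_k(T)-\sigma_k(T')|\le\|T-T'\|\qquad\text{and}\qquad\sigma_k(QTP)\le\sigma_k(T)
\end{equation}
for compact operators $T,T'$ and orthogonal projections $P,Q$.

\end{document}
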